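# The Value of Slack in Posted Pricing for Online Cloud Resource Allocation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a cloud provider that sells one resource through posted prices and may take $\lambda$ times the requested duration to finish an accepted job. We ask how much social welfare this slack buys, by comparing the provider with the offline optimum that has *no* slack. Users are infinitesimal, arrive at their requested start times, and have unit values in $[1,\gamma]$. Admission is irrevocable.

In the basic case of one-slot jobs and integer $\lambda$, we determine the optimal competitive ratio exactly. For jobs of unrestricted lengths, the answer depends on what the provider promises. If schedules are fixed at admission, the ratio is at least $1+\log\gamma$ for every $\lambda$. If only deadlines are promised, it tends to 1 as $\lambda$ grows. For $\lambda>1$, we determine this ratio exactly when jobs may run at any speed, and within a factor $(\lambda/(\lambda-1))^2$ when they cannot exceed their requested speed. In both cases it is $(1+o(1))(\log\gamma)/\lambda$ for fixed $\lambda$ and $\gamma\to\infty$, and $1+(1+o(1))\sqrt{(\log\gamma)/\lambda}$ for $1\ll\log\gamma\ll\lambda$.

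## 1 Introduction

Many cloud jobs can wait. A provider can use this patience by accepting a job at once and finishing it somewhat later than requested. To choose how much delay to write into its contracts, the provider needs to know what the delay is worth.

Zhang, Li and Wu [1] study posted prices that depend on resource utilization. For one non-recycled resource with unit values in $[1,\gamma]$ and unrestricted demand, their exponential pricing function has the optimal competitive ratio $1+\log\gamma$. For jobs that span several time slots, they propose an elastic strategy. Each requested interval is stretched by a factor $\lambda$, and the job is booked on arrival into the cheapest slots of the stretched interval.

In their simulations, welfare improves with $\lambda$. Their bound for unrestricted demand, however, never falls below $1+\log\gamma$. This is unavoidable, because their offline benchmark receives the same slack, and simultaneous jobs of equal length then form an ordinary online knapsack instance.

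This work keeps the benchmark at the original, rigid allocation problem, in which each served job runs exactly when it asked to run. We ask: *can the patience of users replace knowledge of the future, and at what exchange rate?* We consider one resource, infinitesimal users and real-time arrivals. Our upper bounds use deterministic posted prices. Our lower bounds hold for all randomized online algorithms, even those that see the values. Our contributions are as follows.

First, for one-slot jobs and integer $\lambda$, we derive an optimal pricing function. It solves a delay differential equation, and equals the function of [1] at $\lambda=1$. For $\gamma=10$, one slot of patience lowers the optimal ratio from about 3.30 to about 1.90.

Second, we show that this gain disappears when job lengths are unrestricted and schedules are fixed at admission, as in the elastic strategy of [1]. No amount of slack then brings the ratio below $1+\log\gamma$.

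Third, we show that the gain returns when the provider promises only the deadline. If jobs may run at any speed, changing one parameter in the delay equation gives an optimal pricing function for all $\lambda,\gamma>1$. If jobs cannot exceed their requested speed, the same ratio is attained within a factor $(\lambda/(\lambda-1))^2$. It is also attained within a factor $1+o(1)$ as $\gamma\to\infty$ with $\lambda$ fixed.

Finally, we evaluate the ratios of the third contribution. As $\lambda\to\infty$ with $(\log\gamma)/\lambda\to\xi$, both converge to

$$
C(\xi)=\frac{\kappa}{1-e^{-\kappa}},\qquad\text{where}\qquad \xi=\kappa-\operatorname{Li}_2(1-e^{-\kappa}).
$$

For fixed $\gamma$, their excess over 1 is $\Theta(1/\sqrt\lambda)$. For one-slot jobs it is $\Theta(1/\lambda)$.

Sec. 2 discusses earlier work. Sec. 3 and Sec. 4 treat one-slot jobs and general jobs. Sec. 5 evaluates the ratios, and Sec. 6 concludes.

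## 2 Related Work

Logarithmic ratios for selling a fixed stock go back to one-way trading [2]. Zhou, Chakrabarty and Lukose [3] prove the tight ratio $1+\log\gamma$ for online knapsack with small items, and [1] refines it for bounded total demand. Sun et al. [4] give order-optimal logarithmic ratios for items that depart. For non-preemptive packet buffers, which resemble our basic case, $1+\log\gamma$ is again the barrier [5, 6]. In these results, the online and offline solutions face the same constraints.

Slack has long been studied in admission control [7]. For equal unit values and many machines, Schwiegelshohn and Schwiegelshohn [8] obtain the almost tight ratio $\lambda\log(\lambda/(\lambda-1))$ for $\lambda\le2$. With unbounded values, commitment on arrival admits no bounded ratio [9], which has led to weaker forms of commitment [10, 11]. These works also give the slack to the offline optimum. Our smaller ratios concern a different benchmark and do not contradict their lower bounds.

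Our comparison is a form of resource augmentation [12]. Extra buffer space and transmission rate have been considered for packets [13]. Here only the deadlines are augmented, and long-run capacity is unchanged. We know of no earlier determination of the resulting ratios.

We borrow several techniques. Splitting welfare into revenue and utility is the standard primal-dual argument [14]. Our utilization measure is adapted from speed scaling [15], where marginal costs have also been used for admission [16]. The scheduling step in Theorem 4.5 is a fluid variant of a bound of Chen, Megow and Schewior for loose jobs [17, Theorem 3]. Appendix A uses Horn's mandatory work [18] and the level algorithm [19]. The values in Theorem 4.1 follow a martingale familiar from prophet inequalities [20]. We prove all the versions that we use.

## 3 Pricing with Slack: the Basic Case

| Notation | Definition |
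|---|---|
| $\tau_i,\ \ell_i$ | arrival time and length of request $i$ |
| $d_i,\ x_i$ | its demand and admitted demand |
| $\theta_i$ | its value per unit of resource per unit of time |
| $I_i=[\tau_i,\tau_i+\ell_i)$ | its requested interval |
| $D_i=\tau_i+\lambda\ell_i$ | its deadline |
| $V_{ol},\ V_{opt}$ | online welfare and rigid offline optimum |

### 3.1 The Resource Allocation Problem

One resource has capacity 1 at every time. A finite sequence of requests arrives, subject to three assumptions. The first two correspond to those of [1]. Logarithms are natural.

**Assumption 1.** All unit values lie in $[1,\gamma]$, where $\gamma>1$ is known.

**Assumption 2.** Users are infinitesimal. Request $i$ is a batch of identical users of total demand $d_i>0$, and any amount $x_i\in[0,d_i]$ can be admitted.

**Assumption 3.** Request $i$, with its length, is revealed at time $\tau_i$. Simultaneous requests are revealed one at a time.

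The benchmark is the rigid problem

$$
V_{opt}=\max\Big\{\sum_i\theta_i\ell_ix_i^*:\ 0\le x_i^*\le d_i,\ \ \sum_{i:\,t\in I_i}x_i^*\le1\ \text{ for all }t\Big\}.
$$

An online algorithm chooses $x_i$ irrevocably on arrival, and obtains $V_{ol}=\sum_i\theta_i\ell_ix_i$. It must perform the work $x_i\ell_i$ during $[\tau_i,D_i)$, at rates $y_i(t)\ge0$ with $\sum_iy_i(t)\le1$. We distinguish three contracts.

- **Fixed:** $y_i\le x_i$, and the whole function $y_i$ is chosen on arrival, as in [1].
- **Deadline:** $y_i\le x_i$, and the rates are chosen as time passes.
- **Malleable:** the rates are chosen as time passes, without the limit $y_i\le x_i$.

An algorithm is $c$-competitive if $V_{opt}\le c\,\mathbb E V_{ol}$ on every input. The optimal ratios under the three contracts satisfy $R_{fix}\ge R_{dl}\ge R_{mal}$.

All constraints are linear. Replacing the decisions of a randomized algorithm by their expectations therefore gives a deterministic algorithm with the same contract and expected welfare. It suffices to prove lower bounds for deterministic algorithms.

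In the *basic case*, $\lambda$ and all $\tau_i$ are integers, and all $\ell_i=1$.

### 3.2 Pricing Function Design

One family of functions serves both cases. We take $q=1$ in the basic case, and $q=1-1/\lambda$ in the general case with $\lambda>1$. Put $\varphi(z)=(z-1)/q$, so that $\varphi(z)\le z$ for $z\le\lambda$. For $c\ge1$, let $F=0$ on $(-\infty,0]$, and on $[0,\lambda]$ let

$$
P(z)=F'(z)=\max\{1,\ cG(z)\},\qquad G(z)=F(z)-qF(\varphi(z)). \tag{1}
$$

Here $z$ is the backlog in units of the job length, and $F(z)$ is the revenue collected in building it. The quantity $G(z)$ is the part of this revenue that is worked off during one job length. The price is the largest that this amount can cover at ratio $c$.

**Lemma 3.1.** *Equation (1) has a unique solution. The function $P$ is continuous and nondecreasing. It equals $1$ on $[0,1/c]$ and $cG$ on $[1/c,\lambda]$. Moreover, $P(z)\le e^{(cz-1)^+}$, with equality for $z\le1$. Some $c\in(1,1+\log\gamma]$ gives $P(\lambda)=\gamma$.*

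*Proof.* Since $\varphi(z)\le z$, the integral form of (1) is a Lipschitz Volterra equation. Picard iteration from $F=0$ converges to its unique solution, which is continuous in $c$. If an iterate is convex, its $G$ has derivative $F'(z)-F'(\varphi(z))\ge0$, so the next iterate is convex. Thus $G$ and $P$ are nondecreasing.

We have $G\le F$, with equality on $[0,1]$. Comparison with $F'=\max\{1,cF\}$ gives the exponential bound and $G(1/c)=1/c$. Finally, $c=1$ gives $P\equiv1$, while $c=1+\log\gamma$ gives $P(\lambda)\ge P(1)=\gamma$. ∎

**Definition 3.2.** From now on, $c$ is chosen so that $P(\lambda)=\gamma$. We call it $\alpha_1$ when $q=1$, and $\alpha_2$ when $q=1-1/\lambda$.

Theorems 3.5 and 4.4 show that these values are unique.

> **Algorithm 1: Backlog pricing.** Upon the arrival of request $i$:
> 1. Let $z_i(x)$ be the backlog index after demand $x$ of this request has been admitted. It is continuous and increasing in $x$.
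> 2. Offer the unit price $P(z_i(x))$ to successive users.
> 3. Stop when $x=d_i$, when $z_i(x)=\lambda$, or when the price would exceed $\theta_i$. Set $x_i=x$.

Let $p_i=P(z_i(x_i))$ be the final price, and let $U_i\ge0$ be the total utility of the request's users. If $\theta_i>p_i$, the whole request is admitted at prices at most $p_i$. Hence

$$
(\theta_i-p_i)^+\ell_id_i\le U_i. \tag{2}
$$

In the basic case, the index is the total unfinished work. A user admitted in slot $t$ at backlog $z<\lambda$ is booked into slot $t+\lfloor z\rfloor$. This satisfies the fixed contract.

**Lemma 3.3.** *In the basic case, Algorithm 1 is $\alpha_1$-competitive.*

*Proof.* Let $z_t$ be the backlog after the arrivals of slot $t$, and let $U^t$ be their utility. The revenue in that slot is $F(z_t)-F(z_{t-1}-1)$. Summing until the backlog is empty, the total revenue is $\sum_tG(z_t)$.

If $z_t\ge1/c$, then (2) bounds the offline welfare in slot $t$ by $U^t+P(z_t)=U^t+cG(z_t)$. If $z_t<1/c$, all demand in the slot was admitted at price 1, so its value is at most $U^t+z_t=U^t+G(z_t)$. Online welfare is utility plus revenue, and the lemma follows by summation. ∎

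We prove the lower bound for both values of $q$ at once.

**Lemma 3.4.** *Even under the malleable contract, no algorithm has ratio below $\alpha_1$ in the basic case, or below $\alpha_2$ in the general case.*

*Proof.* Fix $\epsilon>0$ and $N$. Round $n=0,\dots,N-1$ takes place at time $t_n=\sum_{j<n}q^j$ and uses jobs of length $q^n$. When $q=1-1/\lambda$, all jobs have the same deadline $\lambda$.

The adversary keeps a number $z$, initially 0. In each round it repeatedly offers demand 1 at unit value $P(z)$, and adds the admitted demand to $z$. The round ends with the first offer of which less than $\epsilon$ is admitted. If $z=z_n$ at that moment, the next round starts from $z=\varphi(z_n)^+$.

Between rounds, at most $q^n$ work is done, and $(z_n-1)^+q^n=\varphi(z_n)^+q^{n+1}$. By induction, the unfinished work in round $n$ is at least $zq^n$. All of it is due within time $\lambda q^n$, so $z\le\lambda$. Thus the offered values are admissible and every round ends.

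Since $P$ is nondecreasing, the welfare in round $n$ is at most $q^n$ times the increase of $F(z)$. Summing gives

$$
V_{ol}\le\sum_{n<N}q^nG(z_n)+q^N\lambda\gamma .
$$

The offline solution can serve the last offer of every round. By uniform continuity of $P$, we have $V_{opt}\ge(1-\epsilon')\sum_nq^nP(z_n)$, where $\epsilon'\to0$ with $\epsilon$. Using $P\ge cG$ and $P\ge1$,

$$
\frac{V_{ol}}{V_{opt}}\le\frac1{1-\epsilon'}\Big(\frac1c+\frac{\lambda\gamma q^N}{t_N}\Big).
$$

For both values of $q$, we have $q^N/t_N\to0$. ∎

Lemmas 3.3 and 3.4 give the following theorem.

**Theorem 3.5.** *In the basic case, the optimal competitive ratio under each of the three contracts is exactly $\alpha_1$, and Algorithm 1 attains it.*

For $\lambda=1$, we recover $\alpha_1=1+\log\gamma$ and the pricing function of [1]. For $\lambda=2$, integrating (1) piece by piece gives $e^{c-1}(e^c-c+2-e)=\gamma$.

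## 4 Pricing Jobs of Arbitrary Lengths

### 4.1 Schedules Fixed at Admission

We first show that Theorem 3.5 has no counterpart for the fixed contract when lengths are unrestricted. Wherever a long job is booked, much shorter and more valuable jobs may later need that time, and their own slack is too short to get around it.

**Theorem 4.1.** *With unrestricted job lengths, $R_{fix}\ge1+\log\gamma$ for every $\lambda\ge1$.*

*Proof.* Fix integers $n\ge1$ and $M>\lambda$, and put $b=\gamma^{1/n}$. For $k=0,\dots,n$, divide $[0,1)$ into level-$k$ cells of length $M^{-k-1}$. Each cell of level below $n$ has an independent coin with success probability $1/b$. All level-0 cells are active. The $M$ children of a cell are active exactly when it is active and its coin succeeds.

Each active level-$k$ cell issues a request for its own interval, with demand 1 and unit value $b^k$. Among simultaneous requests, parents come first.

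Let $J(t)$ be the deepest active level at time $t$, so that $\Pr[J(t)\ge k]=b^{-k}$. Serving the deepest active cells gives

$$
\mathbb EV_{opt}\ge\mathbb E\,b^{J(0)}=1+n(1-1/b).
$$

Call $t\in[0,1)$ *good* if, for each $k<n$, it lies outside the first $\lambda/M$ fraction of its level-$k$ cell. Fix a deterministic algorithm and a good $t$. Let $Y_k$ be the total rate booked at $t$ for level-$k$ requests. Condition on all coins except those of the cells containing $t$.

For $k\ge1$, every level-$k$ request whose window contains $t$ comes from a child of the level-$(k-1)$ cell containing $t$. Hence $Y_k=0$ if $J(t)<k$. If $J(t)\ge k$, then $Y_k$ is settled once the level-$k$ cell containing $t$ has issued its request. The input up to that moment does not depend on the coin of this cell or on those of its descendants.

Therefore $Y_k=a_k\mathbf 1\{J(t)\ge k\}$ for constants $a_0,\dots,a_n$. The outcome $J(t)=n$ is possible, so $\sum_ka_k\le1$. The expected rate of welfare at $t$ is then $\sum_kb^ka_kb^{-k}\le1$.

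All work takes place in $[0,1+\lambda/M)$. The times in this interval that are not good have measure at most $(n+1)\lambda/M$. Thus $\mathbb EV_{ol}\le1+\gamma(n+1)\lambda/M$. Let $M\to\infty$ and then $n\to\infty$. ∎

### 4.2 Pricing Function for Malleable Jobs

Now let $\lambda>1$, $q=1-1/\lambda$ and $c=\alpha_2$. The provider devotes its whole capacity to the unfinished request with the earliest deadline. Let $W_t(s)$ be the unfinished work at time $t$ that is due by time $s$. We run Algorithm 1 with the index

$$
z_i(x)=\lambda\max_{s\ge D_i}\frac{W_{\tau_i}(s)+x\ell_i}{s-\tau_i}, \tag{3}
$$

where $W$ is taken just before the request. Thus $z_i/\lambda$ is the highest utilization of a time interval that starts now and contains the job's window.

Between arrivals, $W_t(s)$ falls at rate 1 while it is positive. Admissions respect $z_i\le\lambda$. Hence $W_t(s)\le s-t$ for all $s\ge t$, and all deadlines are met.

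We first spread the revenue over time, in a way that serves all job lengths simultaneously.

**Lemma 4.2.** *There is a function $h\ge0$ such that:*

1. *$\int h$ is at most the revenue;*
2. *$h\ge1$ whenever there is unfinished work;*
3. *$\int_{I_i}h\ge\ell_i\,G(z_i(x_i))$ for every request $i$.*

*Proof.* Let $\mu$ be the measure on $[0,1)$ with $\mu([0,a))=P(\lambda a)$ for $0<a\le1$. It has a unit atom at 0, and $F(z)=\int(z-\lambda a)^+d\mu(a)$. Since $1+q\lambda a=\lambda a+(1-a)$,

$$
G(z)=\int\min\{(z-\lambda a)^+,\ 1-a\}\,d\mu(a). \tag{4}
$$

Define

$$
B_a(t)=\max_{s\ge t}\,[W_t(s)-a(s-t)],\qquad h(t)=\int(1-a)\mathbf 1\{B_a(t)>0\}\,d\mu(a).
$$

Each $B_a$ is nonnegative, and it starts and ends at 0. Between arrivals,

$$
B_a(t+u)=\big(B_a(t)-(1-a)u\big)^+. \tag{5}
$$

Indeed, $W_{t+u}(s)=(W_t(s)-u)^+$ for $s\ge t+u$, and the terms of $B_a(t)$ with $s<t+u$ are at most $(1-a)u$.

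During the admission of request $i$, only the terms with $s\ge D_i$ grow. Their maximum is positive exactly when $z_i(x)>\lambda a$. So $B_a$ rises by at most $\ell_i\,|\{x\in[0,x_i]:z_i(x)>\lambda a\}|$. The $\mu$-integral of this bound is $\ell_i\int_0^{x_i}P(z_i(x))\,dx$, which is the payment of the request. By (5), $\int h$ is the $\mu$-integral of the total fall of $B_a$. This proves the first statement.

The second statement follows from the atom at 0, because $B_0$ is the total unfinished work.

For the third, write $z=z_i(x_i)$. Just after request $i$, (3) gives $B_a\ge(z-\lambda a)^+\ell_i$. Later admissions only raise $B_a$. By (5), it stays positive for time at least $(z-\lambda a)^+\ell_i/(1-a)$. Integrate over $I_i$ and apply (4). ∎

When the index is below $1/c$, the price 1 exceeds $cG$, so the third statement is not enough. Call request $i$ *light* if, after its arrival, the unfinished work next reaches zero at a time $e<\tau_i+\ell_i/c$.

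**Claim 4.3.** *A light request is admitted in full. Deleting it from the input changes no other admission.*

*Proof.* If $z_i(x_i)\ge1/c$, then (3) shows that at least $\ell_i/c$ work is unfinished. So a light request has $z_i(x_i)<1/c$. The price there is 1, and hence $x_i=d_i$.

Consider a later request $j$ with $\tau_j<e$. After its admission, the unfinished work is at most $e-\tau_j$. For $s\ge D_i$,

$$
s-\tau_j>\lambda c(e-\tau_i)-(\tau_j-\tau_i)\ge\lambda c(e-\tau_j).
$$

Thus the terms of $z_j(x)$ with $s\ge D_i$ stay below $1/c$ for $x\le x_j$, and also for $x$ slightly larger.

Now delete $i$, and assume inductively that the other admissions before $j$ are unchanged. Then $W(s)$ is unchanged for $s<D_i$ and is no larger for $s\ge D_i$. So $\max\{z_j(x),1/c\}$ is unchanged on that range of $x$. Algorithm 1 depends on the index only through this quantity, and it admits the same $x_j$. At time $e$ both runs are empty, and they coincide afterwards. ∎

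**Theorem 4.4.** *For all $\lambda,\gamma>1$, we have $R_{mal}=\alpha_2$. Algorithm 1 with index (3) attains this ratio.*

*Proof.* Lemma 3.4 gives the lower bound. By Claim 4.3, deleting a light request lowers $V_{ol}$ by its full value, and it lowers $V_{opt}$ by at most that value. By induction on the number of requests, we may assume that none is light.

We then have $p_i\ell_i\le c\int_{I_i}h$ for every $i$. If $z_i(x_i)\ge1/c$, this follows from $P=cG$ and Lemma 4.2(3). Otherwise $p_i=1$, and it follows from Lemma 4.2(2), since the system is busy for time $\ell_i/c$ after $\tau_i$.

For any rigid feasible $x^*$, inequality (2) now gives

$$
\sum_i\theta_i\ell_ix_i^*\le\sum_iU_i+c\sum_ix_i^*\int_{I_i}h\le\sum_iU_i+c\int h\le c\,V_{ol}.\qquad∎
$$

### 4.3 Pricing Function for Jobs with Speed Limits

Under the deadline contract, a job can be paused but cannot run faster than requested. We show that this restriction costs little when $\lambda$ is large, or when $\lambda$ is fixed and $\gamma$ is large.

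**Theorem 4.5.** *For all $\lambda,\gamma>1$,*

$$
\alpha_2\le R_{dl}\le\Big(\frac{\lambda}{\lambda-1}\Big)^2\alpha_2,
$$

*and posted prices achieve the upper bound.*

*Proof.* The lower bound is Lemma 3.4. For the upper bound, simulate the mechanism of Theorem 4.4 with every user's demand multiplied by $q^{-2}$, and post its prices. The real welfare is at least $q^2V_{opt}/\alpha_2$. Since the simulation is feasible, the real admitted work with windows inside any interval $I$ is at most $q^2|I|$.

In the real system, give unfinished requests their full rates $x_i$ in deadline order until capacity runs out, breaking ties by arrival order. Suppose request $j$ misses its deadline $D$. Discard all requests of lower priority, and let $Y(t)$ be the total rate of the others. Whenever $Y<1$, every unfinished request runs at its full rate. Hence $\int_{\tau_j}^DY>q(D-\tau_j)$.

Let $t_0$ be the smallest real number with $\int_{t_0}^DY\ge q(D-t_0)$. Then $\int_t^{t_0}Y<q(t_0-t)$ for all $t<t_0$. As $Y$ is piecewise constant, $Y<q$ just before $t_0$. So the requests that arrived before $t_0$ and are unfinished at $t_0$ have total admitted demand below $q$.

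Each such request $i$ has run at full rate for time at least $(1-q)(t_0-\tau_i)=(t_0-\tau_i)/\lambda$. Its remaining work is therefore at most $x_i(D_i-t_0)/\lambda\le x_i(D-t_0)/\lambda$. All other work done in $[t_0,D]$ has its window inside that interval. Thus

$$
\int_{t_0}^DY<(q/\lambda+q^2)(D-t_0)=q(D-t_0),
$$

a contradiction. ∎

For fixed $\lambda$, a different pricing function removes the constant factor asymptotically.

**Claim 4.6.** *For fixed $\lambda>1$ and $\gamma\to\infty$, posted prices achieve ratio $(1+o(1))(\log\gamma)/\lambda$ under the deadline contract.*

The proof is in Appendix A. Lemma 3.1 gives $\alpha_2\ge(1+\log\gamma)/\lambda$, so we obtain the following theorem.

**Theorem 4.7.** *For fixed $\lambda>1$ and $\gamma\to\infty$, both $R_{dl}$ and $R_{mal}$ equal $(1+o(1))(\log\gamma)/\lambda$.*

## 5 Quantitative Studies

We now estimate the ratios defined by (1). Let

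$$
\psi(\kappa)=\frac{\kappa}{1-e^{-\kappa}},\qquad X(\kappa)=\int_0^\kappa\Big(1-\frac{m}{e^m-1}\Big)dm=\kappa-\operatorname{Li}_2(1-e^{-\kappa}),
$$

with $\psi(0)=1$. Both functions are increasing. Put $C=\psi\circ X^{-1}$ and $\xi=(\log\gamma)/\lambda$.

**Claim 5.1.** *If $\psi(\kappa)=\alpha_1$, then $(\lambda-1)\kappa\le\log\gamma\le\lambda\kappa$. If $\psi(\kappa)=\alpha_2$, then*

$$
\lambda X(\kappa)\le\log\gamma\le\lambda X(\kappa)+3\kappa\sqrt\lambda. \tag{6}
$$

The proof is in Appendix B.

**Theorem 5.2.** *For integer $\lambda\ge2$,*

$$
\psi\Big(\frac{\log\gamma}{\lambda}\Big)\le\alpha_1\le\psi\Big(\frac{\log\gamma}{\lambda-1}\Big).
$$

*For all $\lambda>1$,*

$$
\frac{C(\xi)}{1+6/\sqrt\lambda}\le\alpha_2\le C(\xi)\le\xi+\frac{\pi^2}6.
$$

*Consequently, $R_{dl}$ and $R_{mal}$ equal $(1+o(1))\,C(\xi)$ as $\lambda\to\infty$, uniformly in $\gamma$.*

*Proof.* The bounds on $\alpha_1$ and the inequality $\alpha_2\le C(\xi)$ follow directly from Claim 5.1.

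Let $\psi(\kappa)=\alpha_2$ and $X(\kappa^*)=\xi$. The function $X$ is convex, with $X'(\kappa)\ge\kappa/(2+\kappa)$. So (6) gives $\kappa^*-\kappa\le3(2+\kappa)/\sqrt\lambda$. Since $\psi'\le1$ and $\psi(\kappa)\ge1+\kappa/2$, we obtain $C(\xi)-\alpha_2\le6\alpha_2/\sqrt\lambda$.

The function $\psi-X$ has derivative $e^{-\kappa}\psi'(\kappa)>0$, and its limit is $\int_0^\infty m/(e^m-1)\,dm=\pi^2/6$. The last statement follows from Theorems 4.4 and 4.5. ∎

**Corollary 5.3.** *Let $R$ be $R_{dl}$ or $R_{mal}$. If $\gamma\to\infty$ and $\log\gamma=o(\lambda)$, then*

$$
R=1+(1+o(1))\sqrt{\frac{\log\gamma}\lambda}.
$$

*For fixed $\gamma>1$ and $\lambda\to\infty$, we have $R=1+\Theta(\lambda^{-1/2})$, whereas $\alpha_1=1+(1+o(1))\frac{\log\gamma}{2\lambda}$.*

*Proof.* In both regimes $\kappa\to0$, so $X(\kappa)\sim\kappa^2/4$ and $\psi(\kappa)-1\sim\kappa/2$. If $\gamma\to\infty$, then (6) gives $\lambda\kappa^2/4\sim\log\gamma$. If $\gamma$ is fixed, it gives $\kappa\sqrt\lambda=\Theta(1)$. The factor $1+O(1/\lambda)$ in Theorem 4.5 affects neither conclusion. The estimate of $\alpha_1$ follows from Theorem 5.2. ∎

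Thus, for fixed $\gamma$, coming within a factor $1+\epsilon$ of the rigid optimum takes slack $\Theta(1/\epsilon)$ for one-slot jobs. For unrestricted lengths, it takes slack $\Theta(1/\epsilon^2)$ with promised deadlines. With fixed schedules it is impossible once $\epsilon<\log\gamma$.

## 6 Concluding Remarks

This paper measures the value of slack against a benchmark that does not move with it. For one resource and infinitesimal users, slack can replace knowledge of the future. When job lengths are unrestricted, this requires that the provider keep the right to reschedule. One delay equation gives optimal posted prices for both one-slot jobs and malleable jobs.

Under the deadline contract, our bounds are asymptotically tight, but the exact ratio at finite $\lambda$ and $\gamma$ remains open. For the fixed contract with unrestricted lengths, we prove only a lower bound. Multiple resource types and users of non-negligible size are natural next cases.

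## References

[1] Z. Zhang, Z. Li, C. Wu. Optimal posted prices for online cloud resource allocation. SIGMETRICS 2017. arXiv:1704.05511.

[2] R. El-Yaniv, A. Fiat, R. Karp, G. Turpin. Optimal search and one-way trading online algorithms. *Algorithmica*, 2001.

[3] Y. Zhou, D. Chakrabarty, R. Lukose. Budget constrained bidding in keyword auctions and online knapsack problems. WINE 2008.

[4] B. Sun et al. The online knapsack problem with departures. *POMACS*, 2022.

[5] N. Andelman, Y. Mansour, A. Zhu. Competitive queueing policies for QoS switches. SODA 2003.

[6] L. Yang, W. S. Wong, M. Hajiesmaili. An optimal randomized online algorithm for QoS buffer management. *POMACS*, 2017.

[7] M. Goldwasser. Patience is a virtue: the effect of slack on competitiveness for admission control. *J. Scheduling*, 2003.

[8] C. Schwiegelshohn, U. Schwiegelshohn. Maximizing online utilization with commitment. arXiv:1904.06150.

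[9] B. Lucier, I. Menache, J. Naor, J. Yaniv. Efficient online scheduling for deadline-sensitive jobs. SPAA 2013.

[10] Y. Azar et al. Truthful online scheduling with commitments. EC 2015.

[11] L. Chen, F. Eberle, N. Megow, K. Schewior, C. Stein. A general framework for handling commitment in online throughput maximization. arXiv:1811.08238.

[12] B. Kalyanasundaram, K. Pruhs. Speed is as powerful as clairvoyance. *JACM*, 2000.

[13] J.-H. Kim. Optimal buffer management via resource augmentation. ISAAC 2004.

[14] N. Buchbinder, J. Naor. The design of competitive online algorithms via a primal-dual approach. *Found. Trends Theor. Comput. Sci.*, 2009.

[15] F. Yao, A. Demers, S. Shenker. A scheduling model for reduced CPU energy. FOCS 1995.

[16] P. Kling, P. Pietrzyk. Profitable scheduling on multiple speed-scalable processors. SPAA 2013.

[17] L. Chen, N. Megow, K. Schewior. An $O(m^2\log m)$-competitive algorithm for online machine minimization. arXiv:1506.05721.

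[18] W. Horn. Some simple scheduling algorithms. *Naval Res. Logist. Quart.*, 1974.

[19] E. Horvath, S. Lam, R. Sethi. A level algorithm for preemptive scheduling. *JACM*, 1977.

[20] T. Hill, R. Kertz. Stop rule inequalities for uniformly bounded sequences of random variables. *Trans. AMS*, 1983.

## A Proof of Claim 4.6

Fix $0<\epsilon<1/4$, and put

$$
\sigma=\frac{\lambda+1}2,\qquad\eta=\epsilon\min\{1,\sigma-1\},\qquad\omega=\frac\eta\lambda,\qquad K=\frac{\log\gamma}{1-4\epsilon},\qquad c'=\frac{K}{\lambda(1-e^{-K\omega})}.
$$

In this appendix, $d\mu(a)=Ke^{K(a-3\epsilon)}da$ on $[\epsilon,1-\epsilon]$. Its total mass is at least $\gamma-1$.

**Scheduling.** An unfinished request $j$ with remaining work $w_j$ is planned at the reduced rate $x_j/\sigma$, as late as possible. Its planned start is $L_j=D_j-\sigma w_j/x_j$. The work planned before time $s$ is

$$
\widetilde W_t(s)=\sum_j\Big(w_j-\frac{x_j}\sigma(D_j-s)^+\Big)^+.
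$$

The real schedule gives requests their full rates $x_j$ in increasing order of $L_j$ until capacity runs out. Tied requests share in proportion to $x_j$. Tied groups merge but never split, so the rates are piecewise constant.

We maintain the invariant $\widetilde W_t(s)\le s-t$ for all $s\ge t$. It implies $L_j\ge t$ for all unfinished requests, so deadlines are met.

Suppose all $L_j\ge t$. The requests contributing to $\widetilde W_t(s)$ are those with $L_j<s$. They have priority over the others, and each contributes at most $x_j(s-t)/\sigma$. Therefore

$$
\widetilde W_t(s)\ \text{ falls at rate at least }\ \min\Big\{1,\ \frac{\sigma\widetilde W_t(s)}{s-t}\Big\}. \tag{7}
$$

If the invariant holds at $t$, letting $s\downarrow t$ gives $\sum_{j:L_j=t}x_j\le\sigma$. These requests receive rates at least $x_j/\sigma$, so no planned start falls behind the clock for a short time. During that time, (7) preserves the invariant. By continuity, it holds until the next arrival.

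Define $B_a(t)=\max_{s\ge t}[\widetilde W_t(s)-a(s-t)]$. For $a\in[\epsilon,1-\epsilon]$, (7) shows that each positive term falls at rate at least $\min\{1,\sigma a\}-a\ge\eta$. Hence, between arrivals,

$$
B_a(t+u)\le(B_a(t)-\eta u)^+. \tag{8}
$$

**Pricing.** A user of length $\ell$ is offered the unit price

$$
p=c'\int\min\{B_a/\ell,\ \eta\}\,d\mu(a),
$$

which is continuous and nondecreasing in the admitted demand $x$. Users buy as long as $p\le\theta$.

Admitting $x$ at time $\tau$ adds $x\ell g(s)$ to $\widetilde W(s)$, where

$$
g(s)=\Big(1-\frac{(\tau+\lambda\ell-s)^+}{\sigma\ell}\Big)^+\le\min\Big\{1,\frac{s-\tau}{\lambda\ell}\Big\}.
$$

This vanishes for $s\le\tau+(\sigma-1)\ell$. If an admission broke the invariant, we would therefore have $B_a\ge\epsilon(\sigma-1)\ell\ge\eta\ell$ for all $a\le1-\epsilon$. The price would be at least $c'\eta(\gamma-1)$, which exceeds $\gamma$ for large $\gamma$. So admissions preserve the invariant.

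**The offline welfare.** Let $\nu(I)$ be the $\mu$-integral of the total fall of $B_a$ during $I$. This defines a measure on the time axis. If request $i$ is not admitted in full, its final price is at least $\theta_i$. By (8), $\theta_i\ell_i\le c'\nu(I_i)$. The fully admitted requests have total value at most $V_{ol}$. Hence

$$
V_{opt}\le V_{ol}+c'\nu(\mathbb R).
$$

**The online welfare.** The quantity $\nu(\mathbb R)$ is the total rise of $\Phi=\int B_a\,d\mu$ during admissions. During one admission, let $s_a$ be a maximizer in $B_a$. The function $B_a$ is convex in $x$ with subgradient $\ell g(s_a)$, and convex in $a$ with subgradient $-(s_a-\tau)$. Thus $\Phi'(x)=\ell\int g(s_a)\,d\mu(a)$ for almost every $x$, and

$$
B_a\ge B_a-B_{a+\omega}=\int_a^{a+\omega}(s_u-\tau)\,du\ge\lambda\ell\int_a^{a+\omega}g(s_u)\,du.
$$

The last expression is at most $\eta\ell$. Substituting it into the price and exchanging the integrals gives

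$$
p\ge c'\lambda\int_{2\epsilon}^{1-\epsilon}g(s_u)\,\mu([u-\omega,u])\,du=\int_{2\epsilon}^{1-\epsilon}g(s_u)\,d\mu(u)\ge\frac{\Phi'(x)}\ell-e^{-K\epsilon}.
$$

Admitted users have $\theta\ge\max\{p,1\}$, so $\nu(\mathbb R)\le(1+e^{-K\epsilon})V_{ol}$. The competitive ratio is at most

$$
1+c'(1+e^{-K\epsilon})=(1+o(1))\frac{\log\gamma}{(1-4\epsilon)\lambda}.
$$

Since $\epsilon$ is arbitrary, the claim follows. ∎

## B Proof of Claim 5.1

Let $\psi(\kappa)=c$, so that $c-1\le\kappa\le c$. By Lemma 3.1,

$$
e^{\kappa(z-1/c)}\le P(z)\le e^{\kappa z}\qquad(0\le z\le1). \tag{9}
$$

On $[1,\lambda]$ we have $P=cTP$, where $TQ(z)=\int_0^zQ-q\int_0^{\varphi(z)}Q$. The kernel of $T$ takes values in $[0,1]$. By Gronwall's inequality, if $Q\le P$ on $[0,1]$ and $Q\le cTQ$ on $[1,\lambda]$, then $Q\le P$ throughout. The same holds with all three inequalities reversed.

Take $Q(z)=\exp\int_0^zk$, where $k$ is bounded and equals $\kappa$ on $[0,1]$. Then $cTQ(1)=Q(1)$. For almost every $z>1$,

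$$
(cTQ-Q)'=Q\Delta,\qquad\Delta(z)=c\Big(1-\exp\Big(-\int_{\varphi(z)}^zk\Big)\Big)-k(z).
$$

By (9), we may compare $P$ with $e^{-\kappa/c}Q$ and with $Q$. This gives

$$
\Delta\ge0\ \Rightarrow\ \log\gamma\ge\int_0^\lambda k-\frac\kappa c,\qquad\qquad\Delta\le0\ \Rightarrow\ \log\gamma\le\int_0^\lambda k. \tag{10}
$$

For $q=1$, the choice $k\equiv\kappa$ gives $\Delta=0$, and the first statement follows.

Now let $q=1-1/\lambda$, and put $a(z)=z-\varphi(z)=(\lambda-z)/(\lambda-1)$. We use the identities

$$
X(\kappa)=\int_0^\kappa m\,d\log\psi(m)=\int_0^\kappa\log\frac c{\psi(m)}\,dm.
$$

**The first inequality in (6).** For $z\ge1$, let $m(z)=\psi^{-1}(ca(z))$ if $ca(z)>1$, and $m(z)=0$ otherwise. Set $k=c(1-e^{-m})$. Then $k$ is nonincreasing, $k(1)=\kappa$ and $ak=m$. Hence $\int_{\varphi(z)}^zk\ge m(z)$, so $\Delta\ge0$.

Changing variables,

$$
\frac1{\lambda-1}\int_1^\lambda k\,dz=\int_{1/c}^1k\,da=\int_{1/c}^1m\,\frac{da}a=X(\kappa).
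$$

In particular, $X(\kappa)\le\kappa(1-1/c)$. By (10),

$$
\log\gamma\ge\kappa(1-1/c)+(\lambda-1)X(\kappa)\ge\lambda X(\kappa).
$$

**The second inequality in (6).** Let $\zeta_n=\lambda(1-q^n)$, so that $\zeta_{n+1}-\zeta_n=q^n$ and $\varphi(\zeta_{n+1})=\zeta_n$. Define

$$
k_0=\kappa,\qquad m_n=q^nk_n,\qquad k_{n+1}=c(1-e^{-m_n}).
$$

Then $k_1=\kappa$. By induction, $k_n$ is nonincreasing, and $m_n$ decreases to 0. Set $k=k_n$ on $[\zeta_n,\zeta_{n+1})$. For $z\in[\zeta_{n+1},\zeta_{n+2})$ we have $\varphi(z)\ge\zeta_n$ and $a(z)\le q^n$, so $\int_{\varphi(z)}^zk\le m_n$. Thus $\Delta\le0$, and $\log\gamma\le\sum_nm_n$.

To bound this sum, put $\delta=-\log q\ge1/\lambda$ and

$$
r_n=\log\frac{m_n}{m_{n+1}}=(n+1)\delta-\log\frac c{\psi(m_n)}. \tag{11}
$$

Then $r_0=\delta$ and $0<r_{n+1}\le r_n+\delta$. For $0<m<\kappa$, let $n$ be the last index with $m_n>m$. We have

$$
\log\frac\kappa m\ge\sum_{j<n}r_j\ge\sum_{i\ge1}(r_n-i\delta)^+\ge\frac{((r_n-\delta)^+)^2}{2\delta}.
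$$

Together with (11), this bounds the number of terms exceeding $m$:

$$
n+1\le\lambda\log\frac c{\psi(m)}+1+\sqrt{2\lambda\log(\kappa/m)}.
$$

Integrating over $m\in(0,\kappa)$ gives

$$
\sum_nm_n\le\lambda X(\kappa)+\kappa+\kappa\sqrt{\pi\lambda/2}\le\lambda X(\kappa)+3\kappa\sqrt\lambda.\qquad∎
$$
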